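\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rb}{{\rm B}}
\newcommand{\rs}{{\rm S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\dk}{d_{\rm Kol}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Multiple Randomization Designs:\\ Optimal Berry--Esseen Bounds with and without Normality}
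\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Simple Multiple Randomization Design (SMRD), the buyers and the sellers of a marketplace are randomized separately. Masoero et al.\ proved that linear estimators in such a design are approximately normal, with Kolmogorov error of order $\Delta^{1/3}\log(1/\Delta)$ for an explicit parameter $\Delta$. We improve this to the optimal order $\Delta$ and remove the conditions under which it was obtained. For arbitrary potential outcomes and group sizes, the Kolmogorov distance between the estimator and an explicit quadratic polynomial in Gaussian variables is at most a universal constant times the largest standardized influence of a unit or pair. This holds whether or not the estimator is close to normal. We also determine the order of the error of the normal approximation, up to a Lyapunov ratio. For designs with $K$ populations we prove a related bound with $K-2$ logarithmic factors, and show that all of them are needed.
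\end{abstract}

\section{Introduction}

Design-based inference treats potential outcomes as fixed and takes all of its randomness from the assignment. With one population of units, it rests on the central limit theorem for simple random samples \citep{ER59}, for which error bounds of optimal order are classical \citep{Hog78,Bol84}.

Marketplace experiments often involve two populations, with an outcome recorded for each buyer-seller pair. SMRDs \citep{Baj23,Joh22} randomize each population separately, which makes spillovers measurable. It also makes the estimators bilinear in two independent samples, so the classical theory no longer applies directly. The main theorem of \citet[Section 4.5]{Mas21} states that a linear estimator $\hat\tau$, with coefficient vector $\beta$, mean $\tau$ and variance $\sigma^2$, satisfies
\begin{equation}\label{eq:source}
\sup_t\Big|\Pb\Big\{\frac{\hat\tau-\tau}{\sigma}\le t\Big\}-\Phi(t)\Big|\le C\Delta^{1/3}\log\frac C\Delta,
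\qquad \Delta=\frac{C_1^2C_2\|\beta\|(I^{-1}+J^{-1})}{\sigma}.
\end{equation}
Here $I$ and $J$ are the population sizes, each treatment group holds at least a fraction $1/C_1$ of its population, and $C_2$ bounds the outcomes. When $I=J=n$ and $\sigma^2\asymp1/n$, the bound is of order $n^{-1/6}\log n$. It is uninformative whenever the buyer-seller interaction carries a fixed share of the variance. Its authors identify sparse and heavy-tailed outcomes as a problem for future work.

We strengthen \eqref{eq:source} in three ways. We (i) approximate the law of $\hat\tau$ at the optimal rate for all potential outcomes and group sizes, including those for which $\hat\tau$ is far from normal (Theorem~\ref{thm:main}); (ii) bound the error of the normal approximation from above and below (Theorem~\ref{thm:clt}), which in particular replaces the right side of \eqref{eq:source} by $C\Delta/C_1$; and (iii) treat designs with any number of populations, with the exact power of the logarithm that then appears (Theorem~\ref{thm:K}).

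These results belong to the literature on Gaussian approximation of polynomial statistics. For quadratic forms in independent variables, \citet{dJ87} gave spectral conditions for normality, and \citet{GT99,GT02} obtained optimal Kolmogorov bounds for replacing i.i.d.\ variables by Gaussian ones. Theorem~\ref{thm:main} is a bound of the latter kind for sampling without replacement, with linear terms present and a constant free of both the spectrum and the sampling fractions. General invariance principles, for independent variables \citep{MOO10} or a single simple random sample \citep{FKMW18}, bound the Kolmogorov distance by a small power of the influences. \citet{ZBCL97} give normal approximations for doubly indexed permutation statistics, and \citet{Men21} studies non-normal limits for random arrays with two-way dependence.

The closest earlier results are two recent refinements of \eqref{eq:source}. \citet{Sud26} condition on one population and use Stein's method to prove a central limit theorem in Wasserstein distance, which reaches variances of order $(IJ)^{-1}$. They work with $I\asymp J$ and treatment fractions bounded away from zero and one, and the general passage from Wasserstein to Kolmogorov distance costs a square root. \citet{Tia26} prove a joint central limit theorem for the four type means under moment conditions, and a second one that retains the interaction term. These theorems have normal limits. Ours concern one contrast at a time, but give Kolmogorov bounds of optimal order and also cover the populations for which normality fails.

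\section{Experiments in Marketplaces: Design and Estimators}

We use the framework of \citet{Mas21}, with buyers $i\in[I]=\{1,\dots,I\}$ and sellers $j\in[J]$.

\begin{definition}[SMRD]
Fix positive integers with $I_0+I_1=I$ and $J_0+J_1=J$. The vectors $W^\rb\in\{0,1\}^I$ and $W^\rs\in\{0,1\}^J$ are independent, and uniform among the vectors with $I_1$ and $J_1$ ones respectively. The pair $(i,j)$ has \emph{type} $(W_i^\rb,W_j^\rs)$ and is treated if its type is $(1,1)$.
\end{definition}

Our only assumption, in force throughout, is the form that local interference takes in this design.

\begin{assumption}[Local interference]
There are fixed real numbers $y_{ij}(\gamma)$, for $\gamma=(\gamma_\rb,\gamma_\rs)\in\{0,1\}^2$, such that the observed outcome of pair $(i,j)$ is $y_{ij}(W_i^\rb,W_j^\rs)$.
\end{assumption}

Let $\bar y(\gamma)$ be the mean of $y_{ij}(\gamma)$ over all pairs, and $\widehat Y(\gamma)$ its mean over the pairs of type $\gamma$. For $\beta\in\R^4$, the estimand and estimator are
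\[
\tau=\sum_\gamma\beta_\gamma\bar y(\gamma),\qquad \hat\tau=\sum_\gamma\beta_\gamma\widehat Y(\gamma).
\]
Total, direct and spillover effects are all of this form. We exclude the trivial case in which $\sigma^2=\Var\hat\tau$ is zero. We write $\dk(X,Y)=\sup_t|\Pb(X\le t)-\Pb(Y\le t)|$, and $\NN$ for a standard normal variable, with distribution function $\Phi$. The letters $c,C$ denote positive universal constants that may change between occurrences; $C_q$, $c_K$ and $C_K$ depend only on their subscripts.

\section{Distributional Approximation for SMRDs}

We first write the estimation error as a bilinear statistic, then approximate its law in general, and finally specialize to normal approximation. The theorems are proved in the appendix.

\subsection{Bilinear Representation}

Let $y_{ij}(\gamma)=\bar y(\gamma)+\delta_i^\rb(\gamma)+\delta_j^\rs(\gamma)+\delta_{ij}^{\rb\rs}(\gamma)$ be the two-way decomposition in which each $\delta$ sums to zero over each of its indices. With $c_\gamma^\rb=(2\gamma_\rb-1)/I_{\gamma_\rb}$ and $c_\gamma^\rs=(2\gamma_\rs-1)/J_{\gamma_\rs}$, put
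\[
a_i=\sum_\gamma\beta_\gamma c_\gamma^\rb\delta_i^\rb(\gamma),\qquad
b_j=\sum_\gamma\beta_\gamma c_\gamma^\rs\delta_j^\rs(\gamma),\qquad
m_{ij}=\sum_\gamma\beta_\gamma c_\gamma^\rb c_\gamma^\rs\delta_{ij}^{\rb\rs}(\gamma).
\]
The vectors $a$ and $b$, and the rows and columns of $M=(m_{ij})$, sum to zero. Define
\begin{equation}\label{eq:f}
f(x,x')=a^\top x+b^\top x'+x^\top Mx',\qquad
\omega_\rb=\frac{I_0I_1}{I(I-1)},\qquad \omega_\rs=\frac{J_0J_1}{J(J-1)},
\end{equation}
and let $D_i^\rb=W_i^\rb-I_1/I$ and $D_j^\rs=W_j^\rs-J_1/J$. The following representation is due to \citet{Mas21}; see also \citet[Lemma 1]{Tia26}.

\begin{lemma}\label{lem:rep}
We have $\hat\tau-\tau=f(D^\rb,D^\rs)$ and $\sigma^2=\omega_\rb\|a\|^2+\omega_\rs\|b\|^2+\omega_\rb\omega_\rs\|M\|_F^2$.
\end{lemma}

\begin{proof}
In $\widehat Y(\gamma)$, substitute $\one\{W_i^\rb=\gamma_\rb\}/I_{\gamma_\rb}=1/I+c_\gamma^\rb D_i^\rb$ and its analogue for sellers, and use $\sum_iD_i^\rb=\sum_jD_j^\rs=0$. The three terms of $f$ are uncorrelated. The covariance matrix of $D^\rb$ is $\omega_\rb$ times the projection onto vectors with zero sum, and likewise for $D^\rs$.
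\end{proof}

\subsection{An Approximation for Every Finite Population}

Let $G^\rb\in\R^I$ and $G^\rs\in\R^J$ be independent, with independent $N(0,\omega_\rb)$ and $N(0,\omega_\rs)$ entries. The approximating variable is
\[
Z=f(G^\rb,G^\rs).
\]
It has mean zero and variance $\sigma^2$. We measure the influence of a buyer or seller by the root mean square of the corresponding partial derivative of $f$, and that of a pair by $|m_{ij}|$:
\[
\lambda_i^\rb=\Big(a_i^2+\omega_\rs\sum_jm_{ij}^2\Big)^{1/2},\quad
\lambda_j^\rs=\Big(b_j^2+\omega_\rb\sum_im_{ij}^2\Big)^{1/2},\quad
\lambda=\max_{i,j}\max\{\lambda_i^\rb,\lambda_j^\rs,|m_{ij}|\}.
\]

\begin{theorem}\label{thm:main}
For every SMRD, all potential outcomes, every $\beta$ and every $t\in\R$,
\[
\big|\Pb(\hat\tau-\tau\le t)-\Pb(Z\le t)\big|\le\frac{C\lambda}{\sigma+|t|}.
\]
In particular, $\dk(\hat\tau-\tau,Z)\le C\lambda/\sigma$.
\end{theorem}

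No boundedness, balance or nondegeneracy condition is imposed, and $I$ and $J$ need not be comparable. The variable $Z/\sigma$ may be the product of two independent standard normals. Its density is then unbounded, and an interval of length $\epsilon$ can have probability of order $\epsilon\log(1/\epsilon)$. The usual smoothing argument would lose this logarithm, and most of our proof is devoted to avoiding the loss.

\subsection{Finite Population Central Limit Theorem}

Standardize the coefficients as $\tilde a=\sqrt{\omega_\rb}\,a/\sigma$, $\tilde b=\sqrt{\omega_\rs}\,b/\sigma$ and $\tilde M=\sqrt{\omega_\rb\omega_\rs}\,M/\sigma$, so that $\|\tilde a\|^2+\|\tilde b\|^2+\|\tilde M\|_F^2=1$. Define
\begin{gather*}
\kappa_3=\tilde a^\top\tilde M\tilde b,\qquad
\kappa_4=\|\tilde M^\top\tilde a\|^2+\|\tilde M\tilde b\|^2+\|\tilde M^\top\tilde M\|_F^2,\qquad
\kappa=|\kappa_3|+\kappa_4,\\
L=\sigma^{-3}\Big\{\omega_\rb\sum_i(\lambda_i^\rb)^3+\omega_\rs\sum_j(\lambda_j^\rs)^3+\omega_\rb\omega_\rs\sum_{i,j}|m_{ij}|^3\Big\}.
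\end{gather*}
Up to constant factors, $\kappa_3$ and $\kappa_4$ are the third and fourth cumulants of $Z/\sigma$, and $L$ is a Lyapunov ratio. The definitions give
\begin{equation}\label{eq:easy}
L\le3\lambda/\sigma,\qquad \|\tilde M\|_{op}^4\le\kappa\le2\|\tilde M\|_{op}\le2.
\end{equation}

\begin{theorem}\label{thm:clt}
For every SMRD, all potential outcomes and every $\beta$,
\[
c\kappa-CL\ \le\ \dk\Big(\frac{\hat\tau-\tau}{\sigma},\NN\Big)\ \le\ C(\kappa+L).
\]
\end{theorem}

Thus, along any sequence with $L\to0$, the standardized estimator converges to $\NN$ if and only if $\|\tilde M\|_{op}\to0$. That the third and fourth cumulants set the exact rate is a known phenomenon for Gaussian polynomials in a fixed Wiener chaos \citep{BBNP12,NP15}.

\begin{corollary}\label{cor:bounded}
Suppose $|y_{ij}(\gamma)|\le C_2$, and let $I_*=\min(I_0,I_1)$ and $J_*=\min(J_0,J_1)$. Then
\[
\dk\Big(\frac{\hat\tau-\tau}{\sigma},\NN\Big)\le C\Delta_0,\qquad
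\Delta_0=\frac{C_2\|\beta\|(I_*^{-1}+J_*^{-1})}{\sigma}.
\]
Under the conditions of \eqref{eq:source}, $\Delta_0\le\Delta/C_1$.
\end{corollary}

\begin{proof}
With $A=8C_2\|\beta\|$ we have $|a_i|\le A/I_*$, $|b_j|\le A/J_*$ and $|m_{ij}|\le A/(I_*J_*)$. Also $I\omega_\rb\le I_*$ and $J\omega_\rs\le J_*$. Hence $\lambda\le2A(I_*^{-1}+J_*^{-1})$ and $\sigma\|\tilde M\|_F\le A(I_*J_*)^{-1/2}$. Apply \eqref{eq:easy} and Theorem~\ref{thm:clt}. The last claim follows from $I_*\ge I/C_1$ and $J_*\ge J/C_1$.
\end{proof}

\begin{remark}[Heavy tails]
Let all four group sizes be of order $n$, with $\beta$ fixed and $\sigma^2\asymp1/n$. The corollary improves the rate $n^{-1/6}\log n$ to $n^{-1/2}$. The same rate holds if we only assume that the averages of $|y_{ij}(\gamma)|^3$ are bounded. Indeed, Jensen's inequality then gives $\sum_i|a_i|^3+\sum_j|b_j|^3=O(n^{-2})$ and $\sum_{i,j}|m_{ij}|^3=O(n^{-4})$. By H\"older's inequality, $L$ and $\|\tilde M\|_F$ are $O(n^{-1/2})$.
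\end{remark}

\section{Examples}

\begin{example}[The upper bounds are attained in every design]
Suppose that the smallest of the four group sizes is $I_1$; the other cases are symmetric. Let $\hat\tau=\widehat Y(1,1)$ and $y_{ij}(\gamma)=y_i\in\{0,1\}$, with the $y_i$ not all equal. Then $M=0$, so $Z$ is normal and $\kappa=0$. With $h=1/(I_1\sigma)$ we have $\lambda/\sigma\le h$, $L\le3h$ and $\Delta_0\le2h$. The variable $(\hat\tau-\tau)/\sigma$ lies on a lattice of span $h$. Its distribution function is therefore constant on an open interval of length $h$ whose closure contains zero, and its distance from $\NN$ is at least $c\min(1,h)$. So Theorem~\ref{thm:main}, Theorem~\ref{thm:clt} and Corollary~\ref{cor:bounded} give Kolmogorov bounds of optimal order. In a balanced design with $k\le I/2$ of the $y_i$ equal to one, $h\asymp k^{-1/2}$.
\end{example}

\begin{example}[Sparse and segmented markets]
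Let $I=J=n$ and treat half of each population. Let $y_{ij}(1,1)$ be the adjacency matrix of a $d$-regular bipartite graph, with $1\le d\le n/2$, and take $\hat\tau=\widehat Y(1,1)$. Then $a=b=0$ and $\Delta\asymp\sqrt{n/d}$, so \eqref{eq:source} gives no convergence for any $d$.

All rows and columns of $M$ have the same norm, so $\lambda/\sigma\le4n^{-1/2}$. The centered adjacency matrix has operator norm at most $d$ and squared Frobenius norm $nd(1-d/n)$, so $\kappa\le\|\tilde M\|_{op}^2\le2d/n$. The normal approximation therefore has error $O(n^{-1/2})$ for all $d\le\sqrt n$, even when each buyer trades with a single seller.

Suppose now that the market consists of $r=n/d$ disjoint segments, each a complete bipartite graph. Then $\tilde M$ has $r-1$ equal nonzero singular values, $\kappa=1/(r-1)$, and $Z/\sigma$ is a standardized sum of $r-1$ independent products of two normals. For $2\le r\le c\sqrt n$ the normal approximation has error of exact order $1/r$. The approximation by $Z$ has error $O(n^{-1/2})$ for every $r$.
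\end{example}

\section{Extensions and future work}

Consider $K\ge2$ populations, such as customers, restaurants and couriers, completely randomized independently of one another. Each $K$-tuple has $2^K$ potential outcomes, one for each type, and $\hat\tau$ is a linear combination of the type means. The substitution in Lemma~\ref{lem:rep}, followed by centering each argument, gives $\hat\tau-\tau=f(D^1,\dots,D^K)$. Here $f(0)=0$, $f$ is affine in each argument, and $f$ is unchanged when a constant is added to all coordinates of one argument.

Define Gaussian vectors $G^k$ as before, and let $Z=f(G^1,\dots,G^K)$. Let $\Gamma(x)$ be the largest absolute value of a first or second partial derivative of $f$ at $x$, and set
\[
\xi^{(k)}=(G^1,\dots,G^k,D^{k+1},\dots,D^K),\qquad
\lambda_*=\max_{0\le k\le K}\{\E\,\Gamma(\xi^{(k)})^2\}^{1/2}.
\]

\begin{theorem}\label{thm:K}
For every such design and all potential outcomes,
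\[
\dk(\hat\tau-\tau,Z)\le C_K\,\frac{\lambda_*}{\sigma}\,\log^{K-2}\Big(e+\frac{\sigma}{\lambda_*}\Big).
\]
Conversely, for each $\epsilon\in(0,1/2)$ there are a design and outcomes with $\epsilon/2\le\lambda_*/\sigma\le2\epsilon$ and $\dk(\hat\tau-\tau,Z)\ge c_K\,\epsilon\log^{K-2}(1/\epsilon)$.
\end{theorem}

The absence of a logarithm in Theorem~\ref{thm:main} thus does not extend beyond two populations. For $K=2$, the example that proves the converse has $L=O(\epsilon^3)$. It shows that $\lambda/\sigma$ cannot be replaced by $L$ in Theorem~\ref{thm:main}.

We leave two questions open. First, $\lambda_*$ takes the maximum over units inside the expectation, whereas $\lambda$ takes it outside. We do not know whether the smaller quantity suffices in Theorem~\ref{thm:K} when $K\ge3$. Second, like \eqref{eq:source}, our results describe the estimator in terms of population quantities. They do not cover Studentized statistics, and the law of $Z$ depends on outcomes that are not all observed.

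\appendix
\bigskip
\centerline{\sc\large Appendix}

\section{Results for a single population}

\subsection{Useful definitions and known bounds}

Let $W\in\{0,1\}^n$ indicate a simple random sample of size $n_1$, where $1\le n_1\le n-1$. Put $n_0=n-n_1$, $p=n_1/n$, $D_j=W_j-p$ and $\omega=n_0n_1/\{n(n-1)\}$. Then
\[
p(1-p)\le\omega\le2p(1-p),\qquad n\omega\le\min(n_0,n_1).
\]
Since $-D$ is the centered indicator of the complementary sample, we may assume $n_1\le n/2$, in which case $p\le2\omega$. Let $G$ have independent $N(0,\omega)$ entries, and let $\xi$ stand for either $D$ or $G$.

An \emph{affine statistic} is a variable $U=u_0+\sum_jz_j\xi_j$, where $u_0,z_1,\dots,z_n$ lie in a finite-dimensional real vector space and $\sum_jz_j=0$. If the space is Euclidean, the covariance of $U$ in orthonormal coordinates is, for both choices of $\xi$,
\begin{equation}\label{eq:cov}
\Sigma=\omega\sum_jz_jz_j^\top=\frac{\omega}{2n}\sum_{j,k}(z_j-z_k)(z_j-z_k)^\top.
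\end{equation}

We quote three results for real coefficients $z_j$ with zero sum. The inequality of \citet{Ros70}, transferred to sampling without replacement by \citet[Theorem 4]{Hoe63}, gives for $q\ge2$
\begin{equation}\label{eq:ros}
\E|U|^q\le C_q\Big\{(\E U^2)^{q/2}+\omega\sum_j|z_j|^q\Big\};
\end{equation}
for $\xi=G$ this is immediate. If $S=\sum_jz_jD_j$ has variance $s^2>0$, the theorem of \citet{Bol84} gives
\begin{equation}\label{eq:bol}
\sup_x|\Pb(S\le x)-\Phi(x/s)|\le C\omega\sum_j|z_j|^3/s^3.
\end{equation}
Finally, let $\bar s^2=p(1-p)\sum_jz_j^2=(1-1/n)s^2$ and $\ell_3=p(1-p)\sum_j|z_j|^3/\bar s^3$. By \citet[Theorem 1.2 and the display following it]{HRW07},
\begin{equation}\label{eq:hrw}
|\Pb(S\le x\bar s)-\Phi(x)|\le C\ell_3(1+|x|)^2e^{-x^2/2}
\quad\text{if }|x|\le c\min\Big\{\frac{\bar s}{\max_j|z_j|},\ell_3^{-1/3}\Big\}.
\end{equation}

\subsection{Two comparison lemmas}

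\begin{lemma}\label{lem:nonuniform}
With $S$ and $s$ as above and $N=(\omega\sum_jz_j^{10})^{1/10}$, for all $x\in\R$,
\[
|\Pb(S\le x)-\Phi(x/s)|\le C\big(N/\sqrt{s^2+x^2}\big)^{5/4}.
\]
\end{lemma}

\begin{proof}
Scale so that $s=1$, and put $\Lambda=N^{5/4}$, so that $\omega\sum_jz_j^{10}=\Lambda^8$. We prove the stronger bound $C\Lambda(1+|x|)^{-2}$. Chebyshev's inequality gives it unless $\Lambda$ is below a small universal constant, which we now assume. By \eqref{eq:ros}, $\E S^{10}\le C$. For any fixed $c'>0$, the error at $|x|>c'\Lambda^{-1/3}$ is thus at most $C|x|^{-10}\le Cc'^{-3}\Lambda|x|^{-7}$. It remains to treat $|x|\le c'\Lambda^{-1/3}$, for a small universal $c'$.

The weights $\omega z_j^2$ sum to one, so Jensen's inequality gives $\omega\sum|z_j|^3\le\Lambda$ and $\omega\sum z_j^4\le\Lambda^2$. By Cauchy--Schwarz, the latter implies $1/n\le\Lambda^2$. Let $\mathcal B=\{j:|z_j|>\Lambda^{1/3}\}$ and $S'=\sum_{j\notin\mathcal B}z_jW_j$. For $k=0,1,2$ we have $\omega\sum_{j\in\mathcal B}|z_j|^k\le\Lambda^{8-(10-k)/3}\le\Lambda^4$. Since $S=\sum_jz_jW_j$,
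\[
\Pb(S\ne S')\le2\Lambda^4,\qquad|\E S'|\le2\Lambda^4,\qquad\Var(S-S')\le\Lambda^4.
\]
The centered coefficients of $S'$ are therefore bounded by $2\Lambda^{1/3}$, and they have $\bar s=1+O(\Lambda^2)$ and $\ell_3\le C\Lambda$. Apply \eqref{eq:hrw} to $S'-\E S'$ at $x'=(x-\E S')/\bar s$, which is in range if $c'$ is small. As $|\Phi(x')-\Phi(x)|\le C\Lambda^2$, we obtain
\[
|\Pb(S\le x)-\Phi(x)|\le C\Lambda(1+|x|)^{-2}+C\Lambda^2.
\]
In this range $\Lambda\le C(1+|x|)^{-3}$, which completes the proof.
\end{proof}

The next lemma is a standard application of Stein's method. Its coupling is of the kind used by \citet{GR97}.

\begin{lemma}\label{lem:smooth}
Let $\Psi$ be a smooth function on a Euclidean space with bounded derivatives up to order three, the third having operator norm at most $A$. If $\sum_jz_j=0$, then
\[
\Big|\E\Psi\Big(u_0+\sum_jz_jD_j\Big)-\E\Psi\Big(u_0+\sum_jz_jG_j\Big)\Big|\le CA\,\omega\sum_j\|z_j\|^3.
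\]
\end{lemma}

\begin{proof}
Let $S=\sum_jz_jW_j$. For $j\ne k$, let $S^{jk}$ have the law of $S$ given $\{W_j=1,W_k=0\}$, an event of probability $\omega$. Then $S^{kj}$ has the law of $S^{jk}-z_j+z_k$. The identity $nS=\sum_{j\ne k}(z_j-z_k)W_j(1-W_k)$ gives, for any vector field $g$,
\begin{equation}\label{eq:stein}
\E\langle S,g(S)\rangle=\frac{\omega}{2n}\sum_{j\ne k}\E\big\langle z_j-z_k,\ g(S^{jk})-g(S^{jk}-z_j+z_k)\big\rangle.
\end{equation}
To couple $S^{jk}$ with $S$, let the sample consist of the first $n_1$ entries of a uniform permutation $\pi$. Exchange $j$ with the first entry, and then $k$ with the last. The result is uniform among permutations that start with $j$ and end with $k$, and only $j,k,\pi(1),\pi(n)$ can move. Hence $\E\|S^{jk}-S\|\le\|z_j\|+\|z_k\|+2n^{-1}\sum_l\|z_l\|$.

Let $S_G=\sum_jz_jG_j$ be independent of these variables, and put $U_\theta=u_0+\sqrt\theta S+\sqrt{1-\theta}S_G$ for $0<\theta<1$. By \eqref{eq:stein}, Taylor expansion around $U_\theta$, \eqref{eq:cov} and H\"older's inequality,
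\[
\big|\theta^{-1/2}\E\langle S,\nabla\Psi(U_\theta)\rangle-\E\tr\{\Sigma\nabla^2\Psi(U_\theta)\}\big|\le CA\,\omega\sum_j\|z_j\|^3.
\]
By Gaussian integration by parts, the trace term equals $(1-\theta)^{-1/2}\E\langle S_G,\nabla\Psi(U_\theta)\rangle$. The left side is thus $2|\frac{d}{d\theta}\E\Psi(U_\theta)|$. Integrate over $\theta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\paragraph{Goal of the proof.} Like \citet{Mas21} and \citet{Sud26}, we condition on one population and apply a normal approximation to the other. Here, however, the conditional variance need not concentrate, and the conditional error can be large when that variance is small. We control the average error in three steps.
\begin{description}
\item[Step 1] bounds the probability that an affine statistic is small.
\item[Step 2] weights this bound by an arbitrary seminorm, and shows that it improves when the statistic extends in a second direction.
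\item[Step 3] removes the leading direction and sums the remaining error over dyadic scales. By Step 2 the sum is geometric, so no logarithm appears.
\end{description}

In Steps 1 and 2, $U=u_0+\sum_jz_j\xi_j$ is an affine statistic in a Euclidean space, and $r>0$ satisfies $r\ge\max_j\|z_j\|$. We write
\[
v^2=\tr\Sigma,\qquad w^2=v^4-\tr\Sigma^2,\qquad s^2=\E\|U\|^2=\|u_0\|^2+v^2,\qquad E_r=\{\|U\|\le r\},
\]
and $\E[X;E_r]=\E[X\one_{E_r}]$. A bound with a vanishing denominator is read as $+\infty$.

\subsection{Step 1: small-ball probabilities}

We combine the conditioning formula of \citet{ER59} with the Fourier approach to concentration functions \citep{Ess66,Hal77}.

\begin{lemma}\label{lem:sb}
$\Pb(E_r)\le C\min\{r/v,\ r^2/w\}$.
\end{lemma}

\begin{proof}
Put $\eta=\omega/(4n)$. We first show that, for $\theta\in\R^n$,
\begin{equation}\label{eq:cf}
|\E e^{\ii\langle\theta,\xi\rangle}|\le C\exp\Big\{-\eta\sum_{j,k}\sin^2\frac{\theta_j-\theta_k}{2}\Big\}.
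\end{equation}
For $\xi=G$ this follows from $\sin^2x\le x^2$. For $\xi=D$, view $W$ as a vector of independent Bernoulli$(p)$ variables conditioned to sum to $n_1$. With $m=np(1-p)$, Stirling's formula shows that the conditioning event has probability at least $cm^{-1/2}$. Write $n^{-1}\sum_je^{\ii\theta_j}=\varrho e^{\ii x_0}$ with $0\le\varrho\le1$. Fourier inversion and the bound $|1-p+pe^{\ii y}|\le e^{-p(1-p)(1-\cos y)}$ give
\[
|\E e^{\ii\langle\theta,W\rangle}|\le C\sqrt m\int_{-\pi}^\pi\prod_j|1-p+pe^{\ii(\theta_j+x)}|\,dx
\le C\sqrt m\int_{-\pi}^\pi e^{-m(1-\varrho\cos y)}\,dy.
\]
Since $1-\varrho\cos y\ge\frac12(1-\varrho)+\frac14(1-\cos y)$, this is at most $Ce^{-m(1-\varrho)/2}$. Now \eqref{eq:cf} follows from $1-\varrho\ge\frac12(1-\varrho^2)=n^{-2}\sum_{j,k}\sin^2\{(\theta_j-\theta_k)/2\}$ and $p(1-p)\ge\omega/2$.

Let $H$ be an independent standard Gaussian vector in the space of $U$. For $l=(j,k)$ put $h_l=(z_j-z_k)/(2r)$ and $Y_l=\langle H,h_l\rangle$. Then $\|h_l\|\le1$, and $\eta\sum_lh_lh_l^\top=\Sigma/(8r^2)$ by \eqref{eq:cov}. By \eqref{eq:cf},
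\begin{equation}\label{eq:sin}
\Pb(E_r)\le e^{1/2}\,\E e^{-\|U\|^2/(2r^2)}=e^{1/2}\,\E e^{\ii\langle H,U\rangle/r}
\le C\,\E\exp\Big(-\eta\sum_l\sin^2Y_l\Big).
\end{equation}
We use the bound $\int_\R e^{-x\sin^2y-y^2/4}dy\le Cx^{-1/2}$ for $x>0$, obtained by integrating over each period separately. Terms of zero weight are omitted from the sums below.

Suppose $v>0$, and let $\bar v^2=v^2/(8r^2)$. The weights $\pi_l=\eta\|h_l\|^2/\bar v^2$ sum to one, and $Y_l$ has density at most $\|h_l\|^{-1}e^{-y^2/4}$. By Jensen's inequality, the last expectation in \eqref{eq:sin} is at most
\[
\sum_l\pi_l\,\E e^{-(\eta/\pi_l)\sin^2Y_l}\le C\sum_l\pi_l\frac{\sqrt{\pi_l/\eta}}{\|h_l\|}=\frac{C}{\bar v}.
\]

Suppose $w>0$, and let $\bar w=w/(8r^2)$ and $g_{ll'}=\|h_l\|^2\|h_{l'}\|^2-\langle h_l,h_{l'}\rangle^2$. The symmetric weights $\pi_{ll'}=\eta^2g_{ll'}/\bar w^2$ sum to one. Now let $\pi_l$ denote their marginal. The covariance matrix of $(Y_l,Y_{l'})$ has determinant $g_{ll'}$ and trace at most $2$, so the pair has density at most $g_{ll'}^{-1/2}e^{-(y^2+y'^2)/4}$. Jensen's inequality bounds the same expectation by
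\[
\sum_{l,l'}\pi_{ll'}\,\E\exp\Big(-\frac{\eta\sin^2Y_l}{2\pi_l}-\frac{\eta\sin^2Y_{l'}}{2\pi_{l'}}\Big)
\le C\sum_{l,l'}\pi_{ll'}\frac{\sqrt{\pi_l\pi_{l'}}}{\eta\sqrt{g_{ll'}}}
=\frac C{\bar w}\sum_{l,l'}\sqrt{\pi_{ll'}\pi_l\pi_{l'}}.
\]
The last sum is at most one by Cauchy--Schwarz.
\end{proof}

\subsection{Step 2: weighted small-ball bounds}

\begin{lemma}\label{lem:weighted}
Let $T$ be another affine statistic of the same $\xi$, let $N$ be a seminorm on its space, and let $q\ge1$. Then
\begin{align}
\E[N(T)^q;E_r]&\le C_q\,\frac rv\,\E N(T)^q,\label{eq:wa}\\
\E[N(T)^q;E_r]&\le C_q\,\frac rs\,\{\E N(T)^{2q}\}^{1/2}.\label{eq:wb}
\end{align}
In particular, $\Pb(E_r)\le Cr/s$.
\end{lemma}

\begin{proof}
For \eqref{eq:wa} we may assume $v\ge100r$. Consider $\xi=D$, and put $Q=\sum_j\|z_j\|^2$. From $v^2=\omega Q\le n\omega r^2$ we get $Q\ge10^4r^2$ and $n_1\ge10^4$. Split the sample $\mathcal A$ uniformly at random into sets $\mathcal A_1,\mathcal A_2$ of sizes $\lfloor n_1/2\rfloor,\lceil n_1/2\rceil$, and let $Q_k=\sum_{j\in\mathcal A_k}\|z_j\|^2$. Given $\mathcal A$, each $Q_k$ has mean at most $0.51Q$ and variance at most $\sum_j\|z_j\|^4\le10^{-4}Q^2$. By Chebyshev's inequality, the events $F_k=\{Q_k\le0.6Q\}$ satisfy
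\begin{equation}\label{eq:good}
\Pb(F_1\cap F_2\mid\mathcal A)\ge1/2\qquad\text{for every value of }\mathcal A.
\end{equation}

Given $\mathcal A_k$, the other half is a simple random sample from the remaining $n'\ge0.74n$ units, and its value of $\omega$ is at least $0.49\omega$. On $F_k$, the centered sum of squares of the remaining $z_j$ is
\[
Q-Q_k-\frac1{n'}\Big\|\sum_{j\in\mathcal A_k}z_j\Big\|^2\ge Q-\frac n{n'}Q_k\ge\frac Q6,
\]
and the centered vectors have norm at most $2r$. Lemma~\ref{lem:sb}, with radius $2r$, gives
\begin{equation}\label{eq:half}
\Pb(E_r\mid\mathcal A_k)\le Cr/v\qquad\text{on }F_k.
\end{equation}

If $T=t_0+\sum_jt_jD_j$, then $T=t_0+T_1+T_2$ with $T_k=\sum_{j\in\mathcal A_k}t_j$. We have $\E T=t_0$ and $\E[T\mid\mathcal A_k]=t_0+(n_0/n')T_k$, where $n_0/n'\ge1/2$. By Jensen's inequality, $N(t_0)^q$ and $\E N(T_k)^q$ are at most $C_q\E N(T)^q$. Since $T$ and $U$ are functions of $\mathcal A$, \eqref{eq:good} yields
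\[
\E[N(T)^q;E_r]\le2\E[N(T)^q;E_r\cap F_1\cap F_2]
\le C_q\Big\{N(t_0)^q\,\Pb(E_r)+\sum_{k=1}^2\E[N(T_k)^q;E_r\cap F_k]\Big\}.
\]
Condition the $k$th summand on $\mathcal A_k$ and apply \eqref{eq:half}; use Lemma~\ref{lem:sb} for the first term. This proves \eqref{eq:wa} for $\xi=D$. For $\xi=G$, write $G$ as the sum of two independent copies of $G/\sqrt2$ and condition on each copy in turn. The argument is the same, with no need for the events $F_k$.

Inequality \eqref{eq:wb} is trivial if $r\ge s/4$, and follows from \eqref{eq:wa} if $v\ge s/2$. Otherwise $\|u_0\|\ge3s/4$, so $\|U-u_0\|\ge s/2$ on $E_r$. If $v=0$, the event is then empty. If $v>0$, Cauchy--Schwarz and two applications of \eqref{eq:wa} give
\[
\E[N(T)^q;E_r]\le\frac2s\,\E[N(T)^{2q};E_r]^{1/2}\,\E[\|U-u_0\|^2;E_r]^{1/2}
\le\frac{C_q}{s}\cdot\frac rv\,\{\E N(T)^{2q}\}^{1/2}\,v.
\]
The last claim is the case of constant $T$.
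\end{proof}

\begin{lemma}\label{lem:second}
Let $\mu$ be the largest eigenvalue of $\E[UU^\top]$, and let $\rho^2=s^2-\mu$. Then
\[
\Pb(E_r)\le C\,\frac rs\,\min\{1,r/\rho\}^{1/2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:weighted} we may assume $r\le\rho/4$. The seminorm $N_0(x)=(v^2\|x\|^2-x^\top\Sigma x)^{1/2}$ satisfies $N_0(x)\le s\|x\|$ and $\E N_0(U-u_0)^2=w^2$. Since $\E[UU^\top]=\Sigma+u_0u_0^\top$,
\[
w^2+2N_0(u_0)^2=s^4-\tr\{(\E[UU^\top])^2\}\ge s^4-\mu s^2=s^2\rho^2.
\]
If $w\ge s\rho/2$, Lemma~\ref{lem:sb} gives the claim. Otherwise $N_0(u_0)\ge s\rho/2$. On $E_r$ we have $N_0(U)\le s\rho/4$, and hence $N_0(U-u_0)\ge s\rho/4$. By \eqref{eq:wb} with $q=1$,
\[
\Pb(E_r)\le\frac4{s\rho}\,\E[N_0(U-u_0);E_r]\le\frac{Crw}{s^2\rho}.
\]
This settles the case $w=0$. If $w>0$, multiply by the bound $\Pb(E_r)\le Cr^2/w$ and take square roots.
\end{proof}

\subsection{Step 3: replacing one population}

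\begin{proposition}\label{prop:replace}
Let $f$ be any function of the form \eqref{eq:f} in which $a$, $b$ and the rows and columns of $M$ sum to zero. Let $\xi$ be $D^\rs$ or $G^\rs$, independent of $D^\rb$ and $G^\rb$. Then, with $s^2=\sigma^2+t^2$,
\[
\big|\Pb\{f(D^\rb,\xi)\le t\}-\Pb\{f(G^\rb,\xi)\le t\}\big|\le C\lambda/s.
\]
\end{proposition}

\begin{proof}
We may assume $0<\lambda\le s$. For $x=(x_0,x_1,\dots,x_I)$ define a Euclidean norm and a seminorm by
\[
\|x\|^2=x_0^2+\omega_\rb\sum_{i=1}^Ix_i^2,\qquad N(x)^{10}=\omega_\rb\sum_{i=1}^Ix_i^{10}.
\]
Let $U=(b^\top\xi-t,\ a+M\xi)$, with coordinates $U_0,\dots,U_I$. It is an affine statistic with coefficients $z_j=(b_j,m_{1j},\dots,m_{Ij})$, and
\[
\E\|U\|^2=s^2,\qquad\|z_j\|=\lambda_j^\rs\le\lambda,\qquad\E U_i^2=(\lambda_i^\rb)^2\le\lambda^2\quad(i\ge1).
\]
We have $f(x,\xi)-t=U_0+\sum_{i\ge1}U_ix_i$ and $\sum_{i\ge1}U_i=0$. Apply Lemma~\ref{lem:nonuniform} conditionally on $\xi$, noting that the two conditional probabilities agree when $N(U)=0$. It then suffices to prove
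\begin{equation}\label{eq:goal}
\E\min\big\{1,(N(U)/\|U\|)^{5/4}\big\}\le C\lambda/s,
\end{equation}
where the ratio is taken to be zero if $U=0$.

\paragraph{Removing the leading direction.} Let $\mu$ and $\rho$ be as in Lemma~\ref{lem:second}. If $\mu<s^2/2$, put $U'=U$. Then $\E\|U'\|^2=s^2\le2\rho^2$.

If $\mu\ge s^2/2$, choose a unit vector $e$ with $\E[\langle U,e\rangle U]=\mu e$, and put $U'=U-\langle U,e\rangle e$. Then $\E\|U'\|^2=\rho^2$ and $\E[\langle U,e\rangle U']=0$. The latter gives $\E U_i^2=\mu e_i^2+\E U_i'^2$. For $i\ge1$ it follows that $\E U_i'^2\le\lambda^2$ and $|e_i|\le\sqrt2\lambda/s$. The coefficients $m_{ij}-\langle z_j,e\rangle e_i$ of $U_i'$ are thus at most $3\lambda$ in absolute value. Moreover $N(e)^{10}\le\max_{i\ge1}e_i^8$, so
\begin{equation}\label{eq:lead}
\{N(U-U')/\|U\|\}^{5/4}\le N(e)^{5/4}\le\sqrt2\,\lambda/s.
\end{equation}

In both cases, \eqref{eq:ros} gives $\E U_i'^{10}\le C\lambda^8\,\E U_i'^2$ for $i\ge1$. Summing over $i$,
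\begin{equation}\label{eq:ten}
\E N(U')^{10}\le C\lambda^8\rho^2.
\end{equation}
By \eqref{eq:lead}, it remains to prove \eqref{eq:goal} with $N(U')$ in place of $N(U)$. We may assume $\rho>0$, since otherwise $U'=0$.

\paragraph{Summing over scales.} For $r\ge\lambda$, apply H\"older's inequality, then \eqref{eq:wb} with $q=5$ together with \eqref{eq:ten}, and Lemma~\ref{lem:second}:
\begin{align*}
r^{-5/4}\,\E[N(U')^{5/4};E_r]
&\le r^{-5/4}\,\E[N(U')^5;E_r]^{1/4}\,\Pb(E_r)^{3/4}\\
&\le Cr^{-5/4}\Big(\frac rs\lambda^4\rho\Big)^{1/4}\Big(\frac rs\Big)^{3/4}\min\{1,r/\rho\}^{3/8}\\
&=C\,\frac\lambda s\,\min\big\{(\rho/r)^{1/4},(r/\rho)^{1/8}\big\}.
\end{align*}
Put $r_k=2^k\lambda$ and decompose according to $r_{k-1}<\|U\|\le r_k$. This gives
\[
\E\min\big\{1,(N(U')/\|U\|)^{5/4}\big\}
\le\Pb(E_\lambda)+C\frac\lambda s\sum_{k\ge1}\min\big\{(\rho/r_k)^{1/4},(r_k/\rho)^{1/8}\big\}.
\]
The first term is at most $C\lambda/s$ by Lemma~\ref{lem:weighted}. The summands decay geometrically on both sides of $r_k=\rho$, so their sum is at most $C$.
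\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:replace} compares $f(D^\rb,D^\rs)$ with $f(G^\rb,D^\rs)$. With the roles of buyers and sellers exchanged, it compares $f(G^\rb,D^\rs)$ with $f(G^\rb,G^\rs)$. Add the two bounds.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}

Scale so that $\sigma=1$, and write $F=\hat\tau-\tau$.

\subsection{The Gaussian polynomial}

Diagonalize the symmetric matrix with zero diagonal blocks and off-diagonal blocks $\tilde M$ and $\tilde M^\top$. This gives $Z=\sum_k(g_k\NN_k+\frac12\mu_k\NN_k^2)$, with independent standard normal $\NN_k$. The nonzero $\mu_k$ come in pairs of opposite sign, $\max_k|\mu_k|=\|\tilde M\|_{op}\le\min(1,\kappa^{1/4})$, and
\[
\sum_k\big(g_k^2+\tfrac12\mu_k^2\big)=1,\qquad
\kappa_3=\tfrac12\sum_kg_k^2\mu_k,\qquad
\kappa_4=\sum_k\big(g_k^2\mu_k^2+\tfrac12\mu_k^4\big).
\]
Because of the pairing, the characteristic function of $Z$ is
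\[
\varphi(u)=\prod_k(1+u^2\mu_k^2)^{-1/4}\exp\Big\{-\frac{u^2g_k^2(1+\ii u\mu_k)}{2(1+u^2\mu_k^2)}\Big\}=e^{-u^2/2+\zeta(u)},
\]
where
\begin{align*}
\operatorname{Re}\zeta(u)&=\frac14\sum_k\{u^2\mu_k^2-\log(1+u^2\mu_k^2)\}+\frac{u^4}2\sum_k\frac{g_k^2\mu_k^2}{1+u^2\mu_k^2},\\
\operatorname{Im}\zeta(u)&=-u^3\kappa_3+\frac{u^5}2\sum_k\frac{g_k^2\mu_k^3}{1+u^2\mu_k^2}.
\end{align*}
It follows that
\begin{equation}\label{eq:zeta}
cu^4\kappa_4\one\{|u|\le1\}\le\operatorname{Re}\zeta(u)\le u^4\kappa_4,\qquad
|\operatorname{Im}\zeta(u)+u^3\kappa_3|\le u^4\kappa_4.
\end{equation}

\begin{lemma}\label{lem:Z}
$\dk(Z,\NN)\le C\kappa$.
\end{lemma}

\begin{proof}
We may assume $0<\kappa\le1$. Since $\log(1+x)\ge x/(1+x)$, we have
\[
|\varphi(u)|\le\exp\Big\{-\frac{u^2}{2(1+u^2\sqrt\kappa)}\Big\}.
\]
For $0\le u\le\kappa^{-1/4}$, the inequality $\operatorname{Re}\zeta\ge0$ gives
\[
|\varphi(u)-e^{-u^2/2}|\le|\varphi(u)|\,|\zeta(u)|\le C\kappa(u^3+u^4)e^{-u^2/4}.
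\]
For larger $u$, the difference is at most $2e^{-1/(4\sqrt\kappa)}$. Insert these bounds in Esseen's smoothing inequality, $\dk(Z,\NN)\le C\int_0^{1/\kappa}|\varphi(u)-e^{-u^2/2}|\,du/u+C\kappa$.
\end{proof}

\subsection{Upper bound}

By symmetry, assume $\|\tilde a\|\le\|\tilde b\|$. For $\xi\in\{D^\rb,G^\rb\}$ put $X(\xi)=a^\top\xi$ and $Y(\xi)=\sqrt{\omega_\rs}(b+M^\top\xi)$. Given $\xi$, the variables $f(\xi,D^\rs)$ and $f(\xi,G^\rs)$ have mean $X$ and variance $\|Y\|^2$. By \eqref{eq:ros},
\begin{equation}\label{eq:third}
\omega_\rs\sum_j\E|b_j+(M^\top\xi)_j|^3\le CL.
\end{equation}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1/4]$ and equals one on $[1/2,\infty)$. The functions
\[
\Psi_t(x,y)=\chi(\|y\|)\,\Phi\{(t-x)/\|y\|\},\qquad\Psi^0(x,y)=1-\chi(\|y\|)
\]
have derivatives up to order three bounded by $C$ in operator norm, uniformly in $t$ and the dimension. The pair $(X,Y)$ is an affine statistic whose coefficients have norms $\lambda_i^\rb$. By Lemma~\ref{lem:smooth}, replacing $D^\rb$ by $G^\rb$ changes $\E\Psi_t(X,Y)$ and $\E\Psi^0(X,Y)$ by at most $CL$.

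For $\xi=G^\rb$ we have $\E\|Y\|^2=1-\|\tilde a\|^2\ge1/2$ and $\Var\|Y\|^2=4\|\tilde M\tilde b\|^2+2\|\tilde M^\top\tilde M\|_F^2\le4\kappa$. Chebyshev's inequality gives $\E\Psi^0\le C\kappa$, and therefore $|\Pb(Z\le t)-\E\Psi_t|\le C\kappa$.

For $\xi=D^\rb$ it follows that $\E\Psi^0\le C(\kappa+L)$. Applying \eqref{eq:bol} conditionally on $\xi$ where $\|Y\|\ge1/4$, and then \eqref{eq:third}, gives $|\Pb(F\le t)-\E\Psi_t|\le\E\Psi^0+CL$.

Together these bounds show $\dk(F,Z)\le C(\kappa+L)$. Lemma~\ref{lem:Z} completes the proof of the upper bound.

\subsection{Lower bound}

Let $\nu$ be a smooth probability density supported in $[u_1,2u_1]$, where $0<u_1\le1/2$. Define the Schwartz function $h(x)=\int e^{\ii ux+u^2/2}\nu(u)\,du$. Then $\E h(Z)-\E h(\NN)=\int(e^{\zeta}-1)\nu$.

By \eqref{eq:zeta}, the real part of $\int\zeta\nu$ is at least $cu_1^4\kappa_4$, and its imaginary part has absolute value at least $u_1^3|\kappa_3|-Cu_1^4\kappa_4$. Hence $|\int\zeta\nu|\ge cu_1^4\kappa$. On the support of $\nu$ we have $|\zeta|\le Cu_1^3\kappa$. As $\kappa\le2$, this gives $|e^\zeta-1-\zeta|\le Cu_1^6\kappa$. Fixing a small universal $u_1$, and then $\nu$, we obtain
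\[
|\E h(Z)-\E h(\NN)|\ge c\kappa.
\]
Apply Lemma~\ref{lem:smooth} to the real and imaginary parts of $h$, conditionally on each population in turn. With \eqref{eq:third} and its analogue for buyers, this gives $|\E h(F)-\E h(Z)|\le CL$. Finally, integration by parts gives $|\E h(F)-\E h(\NN)|\le\|h'\|_{L^1}\dk(F,\NN)$. These three inequalities prove the lower bound. \qed

\section{Proof of Theorem \ref{thm:K}}

\subsection{Upper bound}

Fix $t$ and $k\in[K]$, and put $\ell=\log(e+\sigma/\lambda_*)$. It suffices to prove the bound for
\begin{equation}\label{eq:hybrid}
\big|\Pb\{f(\xi^{(k-1)})\le t\}-\Pb\{f(\xi^{(k)})\le t\}\big|.
\end{equation}
Write $\xi=\xi^{(k-1)}$. Since $D^h$ and the centered version of $G^h$ have the same first two moments, $f(\xi)$ has mean zero and variance $\sigma^2$. For $\RR\subset[K]$, let $\xi_\RR$ collect the vectors of the populations in $\RR$, and define
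\[
N_\RR^2=\E[\Gamma(\xi)^2\mid\xi_\RR],\qquad
s_\RR^2=\E[\{f(\xi)-t\}^2\mid\xi_\RR],\qquad
\Theta_\RR=\min\Big\{1,\frac{N_\RR+\lambda_*}{\min(s_\RR,\sigma)}\Big\}.
\]

Choose $k'\ne k$ and let $\RR_0=[K]\setminus\{k,k'\}$. Given $\xi_{\RR_0}$, the function $f$ is a constant plus a function of the form \eqref{eq:f} with centered coefficients, whose parameter $\lambda$ is at most $N_{\RR_0}$. Proposition~\ref{prop:replace} bounds \eqref{eq:hybrid} by $C\,\E\Theta_{\RR_0}$. Also $\Theta_\emptyset\le2\lambda_*/\sigma$ and $|\RR_0|=K-2$. It is therefore enough to show that, for $h\in\RR$ and $\RR'=\RR\setminus\{h\}$,
\begin{equation}\label{eq:onelog}
\E[\Theta_\RR\mid\xi_{\RR'}]\le C\ell\,\Theta_{\RR'}.
\end{equation}

Condition on $\xi_{\RR'}$. Regard $f-t$ as an element $U$ of the finite-dimensional space of multi-affine functions of the populations outside $\RR$, with the $L^2$ norm. Then $U$ is an affine statistic of population $h$, with $\|U\|=s_\RR$ and $\E\|U\|^2=s_{\RR'}^2$. Its coefficients are first partial derivatives of $f$, so their norms are at most $N_{\RR'}$. Likewise, the list of all first and second partial derivatives of $f$ is an affine statistic of population $h$. The variable $N_\RR$ is a seminorm of this list, with $\E N_\RR^2=N_{\RR'}^2$.

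Put $r_l=2^l(N_{\RR'}+\lambda_*)$. Then
\[
\Theta_\RR\le\one\{\|U\|\le r_0\}+\frac{N_\RR+\lambda_*}{\sigma}
+\sum_{l\ge1:\,r_l<2\sigma}\frac{2(N_\RR+\lambda_*)}{r_l}\one\{\|U\|\le r_l\}.
\]
There are at most $C\ell$ terms. By Lemma~\ref{lem:weighted} with $q=1$, each has conditional expectation at most $Cr_0/\min(s_{\RR'},\sigma)$. Since also $\Theta_\RR\le1$, this proves \eqref{eq:onelog}.

\subsection{Lower bound}

Let every population have even size $n$, with half of its units treated, so that $\omega\to1/4$ as $n\to\infty$. Let $z\in\R^n$ have $z_1=z_2=0$ and remaining entries $\pm\{\omega(n-2)\}^{-1/2}$, half of each sign. Let $\hat\tau$ be the mean over fully treated tuples, whose potential outcomes are
\[
y_{i_1\dots i_K}=(n/2)^Kz_{i_1}\cdots z_{i_K}+(n/2)\,\epsilon\,(\one\{i_1=1\}-\one\{i_1=2\}).
\]
Then $f(x)=\prod_k\langle z,x^k\rangle+\epsilon(x_1^1-x_2^1)$.

Keep $\epsilon$ fixed and let $n\to\infty$. Each first or second derivative of the product is bounded by $O(n^{-1/2})$ times one of finitely many subproducts, all of which have unit $L^2$ norm. Hence $\lambda_*\to\epsilon$, while $\sigma^2\to1+\epsilon^2/2$. Let $P_m$ denote a product of $m$ independent standard normals. By \eqref{eq:bol}, applied conditionally on the assignments of units $1$ and $2$ of the first population,
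\[
\hat\tau-\tau\Rightarrow P_K+\epsilon(B-B'),\qquad Z\Rightarrow P_K+\epsilon\NN/\sqrt2,
\]
where $B,B'$ are Bernoulli$(1/2)$ and all the limiting variables are independent.

The density of $|\NN|$ is bounded below on $[0,1]$. A product of $m$ independent uniform variables on $[0,1]$ is at most $x\in(0,1)$ with probability at least $x\log^{m-1}(1/x)/(m-1)!$. Hence, for $u\ge2$,
\[
\varphi_K(u):=\E e^{\ii uP_K}=\E e^{-u^2P_{K-1}^2/2}\ge e^{-1/2}\,\Pb(|P_{K-1}|\le1/u)\ge c_K\,\frac{\log^{K-2}u}{u}.
\]
Fix a smooth probability density $\nu$ supported in $[1,2]$, and put $h(x)=\int\cos(ux)\nu(u)\,du$. On $[1,2]$ we have $e^{-u^2/4}-\cos^2(u/2)\ge c$. Therefore
\begin{align*}
\|h'\|_{L^1}\liminf_{n\to\infty}\dk(\hat\tau-\tau,Z)
&\ge\lim_{n\to\infty}\big[\E h(Z/\epsilon)-\E h\{(\hat\tau-\tau)/\epsilon\}\big]\\
&=\int\varphi_K(u/\epsilon)\{e^{-u^2/4}-\cos^2(u/2)\}\nu(u)\,du\\
&\ge c_K\,\epsilon\log^{K-2}(1/\epsilon).
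\end{align*}
Any sufficiently large $n$ gives the required design. For $K=2$, two buyers have influence $\epsilon$, all other units have influence $O(n^{-1/2})$, and $|m_{ij}|=O(1/n)$. Thus $L=O(\epsilon^3+n^{-1/2})$, which is $O(\epsilon^3)$ for large $n$. \qed

\end{document}
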